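# Approximate Search Under Rulebooks with Solution Sets of Worst-Case Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rulebooks rank the objectives of a planning problem by partial priority. The RA\*pex algorithm of Muhammetkulyyev, Salzman and Wongpiromsarn returns a set that $\varepsilon$-rule-dominates every solution, but its guarantee bounds neither the size of this set nor the running time. We strengthen the guarantee for a fixed number $N$ of additive rules with nonnegative integer costs and tolerances in $[0,1/2]$. Our algorithm also supports a stricter notion of dominance, in which a loss must be paid for by a substantial gain at a higher priority. For every rulebook and every such tolerance vector, its output size is worst-case optimal up to a factor depending only on $N$. Its running time is linear in this worst-case size, up to a polynomial in the input length. For a common tolerance $\varepsilon>0$ and simple solutions of cost at most $U$, let $K=1+\varepsilon^{-1}\ln(1+\varepsilon U)$. The worst-case size is then $\Theta(K^{w-1})$ under $\varepsilon$-rule-dominance and $\Theta(K^{N-h})$ under the stricter notion, where $w$ and $h$ are the width and height of the rulebook. In contrast, RA\*pex can take exponential time with two rules.

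## 1 Introduction

A robot's objectives are seldom equally important. A vehicle may trade travel time against energy, but it should not trade either against safety. Rulebooks [1] express such preferences by a preorder on the objectives, with Pareto and lexicographic dominance as the extreme cases. A graph can have exponentially many rulebook-optimal paths, so one looks for a small set that represents them approximately.

Without priorities, this problem is well understood. Let $K$ be the number of cost levels that a tolerance $\varepsilon$ distinguishes. Approximate Pareto sets for $N$ objectives have worst-case size $\Theta(K^{N-1})$ [2], and for paths they can be computed in fully polynomial time [3,4]. One objective can be kept exact, but in general two cannot [3,5,6].

For rulebooks, Muhammetkulyyev, Salzman and Wongpiromsarn [7] defined $\boldsymbol\varepsilon$-rule-dominance and extended A\*pex [8] to RA\*pex. Their main theorem says that each solution is $\boldsymbol\varepsilon$-rule-dominated by a returned solution. It gives no bound on size or time. To our knowledge, the only polynomial bounds so far come from ignoring the priorities and using the Pareto results above.

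Their notion of dominance is also permissive. A path that is strictly within tolerance on a rule may be arbitrarily bad on all rules below it. Example 4 of [7] considers a stricter notion, close to Tversky's lexicographic semiorder [9], in which only a substantial improvement excuses a loss. It is set aside there because it lacks the one-sided transitivity on which the analysis of RA\*pex rests.

We make three contributions, for fixed $N$, additive integer costs and tolerances in $[0,1/2]$. First, we give an algorithm for both notions and for any rule-by-rule mixture of them. It returns $O(\Phi)$ solutions in time $\Phi$ times a polynomial in the input length, where $\Phi$ is an explicit function of the rulebook, the tolerances and the cost bounds (Theorem 1). Second, we prove that $\Omega(\Phi)$ solutions can be necessary for every choice of these parameters, even on graphs of size polylogarithmic in the costs (Theorem 2). Third, we show that a fully polynomial algorithm exists exactly when the rules of tolerance zero form a chain (Corollary 3).

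For a common positive tolerance and cost bound, the results compare as follows.

| | Dominance | Size of the set | Time |
|---|---|---|---|
| RA\*pex [7] | original | no bound given | exponential (Proposition 1) |
| Pareto approximation [2,3,5] | both | $O(K^{N-1})$ | $K^{N-1}\cdot\mathrm{poly}$ |
| This paper | original | $\Theta(K^{w-1})$ | $K^{w-1}\cdot\mathrm{poly}$ |
| This paper | stricter | $\Theta(K^{N-h})$ | $K^{N-h}\cdot\mathrm{poly}$ |

For example, if five totally ordered safety rules lie above time and energy, the exponent falls from $6$ to $1$ under either notion.

## 2 Preliminaries

We follow the terminology of [7]. Unless stated otherwise, $N$ is fixed and hidden constants depend only on $N$. Running times count arithmetic operations, including floors and integer logarithms, on numbers of polynomial bit length.

### 2.1 Multi-Objective Search

Let $G=(S,E)$ be a directed graph, and put $n=|S|\ge2$ and $m=|S|+|E|$. A *realization* is a path, possibly with repeated states. A *solution* is a realization from $s_{\rm start}$ to $s_{\rm goal}$.

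Each edge has a cost in $\mathbb Z_{\ge0}^N$, and costs add along paths. Rational costs can be scaled to integers. We write $x_i$ for the $i$-th cost of a realization $x$.

We are given integers $U_i\ge1$ such that $y_i\le U_i$ for every simple solution $y$. The bound $n$ times the largest edge cost always serves. Put $U=\max_iU_i$ and $\lambda=\log_2(2nU)$.

### 2.2 Rulebooks

A *rulebook* is a preorder on the cost components, which are called *rules* and identified with their indices. We write $i\succ j$, and say that $j$ is *below* $i$, if $i$ has strictly higher priority than $j$.

Only $\succ$ enters the definitions of dominance. Chains and antichains refer to $\succ$, so rules of equal priority count as incomparable. The *height* $h$ is the largest size of a chain, and the *width* $w$ is the largest size of an antichain.

A realization $x$ *$\boldsymbol\varepsilon$-rule-dominates* $y$ [7, Definition 5] if, for each $j$ with $x_j>(1+\varepsilon_j)y_j$, some $i\succ j$ has $x_i<(1+\varepsilon_i)y_i$. The case $\boldsymbol\varepsilon=\mathbf 0$ is weak rule-dominance. A solution is *rulebook-optimal* if no solution is strictly better in that preorder.

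## 3 Problem Formulation

Fix a rational vector $\boldsymbol\varepsilon\in[0,1/2]^N$. Larger tolerances can be lowered to $1/2$ when the goal is $\boldsymbol\varepsilon$-rule-dominance, since this only strengthens that relation.

Call a rule $i$ *exact* if $\varepsilon_i=0$. Fix a set $L$ of non-exact rules, called *lenient*. The rules outside $L$ are *guarded*.

**Definition 1.** Let $b_i=1+\varepsilon_i$ for $i\in L$, and $b_i=1/(1+\varepsilon_i)$ otherwise. A realization $x$ *covers* $y$ if, for each $j$ with $x_j>(1+\varepsilon_j)y_j$, some $i\succ j$ has $x_i<b_iy_i$. We then say that $i$ *compensates* $j$. A *cover* is a set of solutions that contains, for each solution $y$, a member covering $y$.

For every $L$, covering implies $\boldsymbol\varepsilon$-rule-dominance. The two coincide when all non-exact rules are lenient. For $L=\emptyset$, covering is the stricter relation of [7, Example 4].

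**Example 1.** Let $1\succ2$ and $\boldsymbol\varepsilon=(0.1,0.1)$. Suppose the only solutions are $x$, of cost $(1050,10^6)$, and $y$, of cost $(1000,1)$. Although $x$ is worse in both rules, it $\boldsymbol\varepsilon$-rule-dominates $y$. Hence $\{x\}$ meets the guarantee of [7]. If rule 1 is guarded, every cover contains $y$.

To state the size of covers, let
$$\varphi(M,V)=M\ln(1+V/M),\qquad \varphi(\infty,V)=V,$$
and read $1/0$ as $\infty$. The function $\varphi$ is nondecreasing in both arguments and is at most $V$. Multiplying either argument by $c\ge1$ multiplies it by at most $c$.

**Definition 2.** Let $K_i=1+\varphi(1/\varepsilon_i,U_i)$. For a possibly empty antichain $B\subseteq L$, let $Q_B$ consist of $B$ and all guarded rules that are below no member of $B$. Define
$$\Phi=\max_{\text{antichains }B\subseteq L}\ \ \min_{\text{chains }H\subseteq Q_B}\ \ \prod_{j\in Q_B\setminus H}K_j .$$

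**Problem 1.** Given the graph, the rulebook, $\boldsymbol\varepsilon$, $L$ and the bounds $U_i$, compute a cover of size $O(\Phi)$.

## 4 The Algorithm RCover

Covering cannot be used directly for pruning. It is not transitive, and a substantial relative gain on a prefix can become negligible when a suffix is appended.

RCover instead arranges realizations in nested groups along a chain of rules. Within a group it rounds the *excess* of a cost over the group minimum. If the total excess of a path is large, switching to the minimizers gives a gain that compensates the rest of the chain. If it is small, coarse rounding of the excess is harmless. The number of groups needed along the chain is therefore independent of $\boldsymbol\varepsilon$.

Geometric cost grids are standard [2,3]. Approximating the excess over a minimum, rather than the cost itself, is familiar from work on orienteering [10].

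### 4.1 Grids and Subproblems

For an integer $M\ge1$, define the floating-point grid
$$\gamma_M(\mu)=\mu,\qquad \gamma_M(eM+\mu)=2^{e-1}(M+\mu)\qquad(0\le\mu<M,\ e\ge1).$$
Let $\gamma_\infty(a)=a$. The *cell* of an integer $v\ge0$ is $\kappa_M(v)=\max\{a:\gamma_M(a)\le v\}$.

RCover solves one subproblem for each antichain $B\subseteq L$ and returns the union of the results.

Let $Z_B$ be the set of lenient rules that are neither in $B$ nor below a member of $B$. Obtain $G_B$ by deleting every edge that has positive cost in a rule of $Z_B$, or cost above $U_i$ in some rule $i$. If $Q_B=\emptyset$, all costs in $G_B$ vanish, and the subproblem returns any one solution of $G_B$, if there is one.

Otherwise, choose a nonempty chain $H\subseteq Q_B$ attaining the minimum in Definition 2. Renumber the rules so that $H$ is $1\succ2\succ\dots\succ k$. Put $F=Q_B\setminus H$.

### 4.2 Pruning

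Both pruning operators take a set of realizations with common endpoints. They divide it into *classes* according to the vector $(\kappa_{M_j}(x_j))_{j\in F}$, call $\mathsf{Select}(Y,1)$ on each class $Y$, and return the realizations kept.

> $\mathsf{Select}(Y,t)$
> 1. Keep one member of $Y$ that minimizes rule $t$. Let $v$ be the minimum value, and define the excess $\sigma_t(x)=x_t-v$ for $x\in Y$.
> 2. If $t<k$, form groups from $Y$ and call $\mathsf{Select}(Y',t+1)$ on each nonempty group $Y'$.

The operators differ in $M_j$ and in the groups. Let $D$ be the number of search rounds, specified below.

- $\mathsf{Thin}$ first discards each $x$ with $x_j>2U_j$ for some $j\in F$. It uses $M_j=\lceil 8D/\varepsilon_j\rceil$. If $t$ is exact, the only group is $\{x\in Y:\sigma_t(x)=0\}$. Otherwise $Y$ is partitioned by $\kappa_{8D}(\sigma_t(x))$.
- $\mathsf{Finish}$ uses $M_j=\lceil4/\varepsilon_j\rceil$. It leaves out of the groups each $x$ with $\sigma_t(x)>\frac32\varepsilon_tv$. The rest are partitioned by $\lceil4\sigma_t(x)/(\varepsilon_tv)\rceil$, or form a single group if $\varepsilon_tv=0$.

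### 4.3 Search

The search runs in $G_B$ with either of two schedules. The first follows the rounds of Tsaggouris and Zaroliagis [3]. The second uses repeated squaring with rounding, as in approximate all-pairs shortest paths [11]. Products below denote concatenation.

**Schedule A** ($D=n$). The set $X_0(s_{\rm start})$ consists of the path with no edges, and all other sets $X_0(s)$ are empty. For $d=1,\dots,D$, let
$$X_d(s)=\mathsf{Thin}\Big(X_{d-1}(s)\cup\bigcup_{(u,s)\text{ in }G_B}X_{d-1}(u)\cdot(u,s)\Big).$$
Put $X=X_D(s_{\rm goal})$.

**Schedule B** ($D=\lceil\log_2n\rceil$). The set $X_0(u,s)$ consists of the paths from $u$ to $s$ with at most one edge. For $d=1,\dots,D$, let
$$X_d(u,s)=\mathsf{Thin}\Big(\bigcup_{u'\in S}X_{d-1}(u,u')\cdot X_{d-1}(u',s)\Big).$$
Put $X=X_D(s_{\rm start},s_{\rm goal})$.

In both cases the subproblem returns $\mathsf{Finish}(X)$. A realization is stored as a cost vector with pointers to its parts. Every realization generated has fewer than $2n$ edges, so its costs are at most $2nU$.

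## 5 Theoretical Analysis

We first prove that RCover solves Problem 1, and then that its size bound is optimal. Both proofs use the following properties of the grid.

**Lemma 1.** For integers $u,v,V,a\ge0$:

1. If $\kappa_M(u)=\kappa_M(v)$, then $u\le(1+1/M)v$.
2. $\gamma_M(a+1)>(1+\frac1{2M})\gamma_M(a)$.
3. $\varphi(M,V)\le\kappa_M(V)+1\le1+4\varphi(M,V)$.

*Proof.* The case $M=\infty$ is immediate. Otherwise, let $c=\gamma_M(a)$ and $\delta=\gamma_M(a+1)-c$. Either $c<M$ and $\delta=1$, or $M\delta\le c<2M\delta$. In both cases,
$$\delta>\frac c{2M}\qquad\text{and}\qquad\frac{M+c}{3M}\le\delta\le\frac{M+c}M.$$
The first inequality is part 2. The largest integer in cell $a$ is $c+\delta-1\le(1+1/M)c$, which gives part 1.

By induction, $(1+\frac1{3M})^a\le1+\gamma_M(a)/M\le(1+\frac1M)^a$. Use the left inequality with $a=\kappa_M(V)$ and the right one with $a=\kappa_M(V)+1$. Part 3 follows because $\ln(1+\frac1{3M})\ge\frac1{4M}$ and $\ln(1+\frac1M)\le\frac1M$. ∎

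### 5.1 Correctness, Size and Running Time

In Lemmas 2–5 we fix a subproblem with $Q_B\ne\emptyset$. These lemmas hold for any nonempty chain $H\subseteq Q_B$.

The next lemma takes the place of one-sided transitivity. It replaces many segments of a path at once, using one position of the chain for all of them.

**Lemma 2.** Let $\Delta_1,\dots,\Delta_k\ge0$, with $\Delta_t=0$ whenever $t$ is exact. Let $p$ be a realization with $p_j\le2U_j$ for all $j\in F$. Let $p^1,\dots,p^q$ be non-overlapping segments of $p$, where $p^a$ belongs to a set $X^a$ of realizations with common endpoints. Then each $p^a$ can be replaced by a member of $\mathsf{Thin}(X^a)$ so that, for some $t\le k$, the resulting realization $p'$ satisfies:

1. $p'_j\le(1+1/M_j)p_j$ for $j\in F$;
2. $p'_i\le p_i+\Delta_i/(8D)$ for $1\le i\le t$;
3. if $t<k$, then $p'_t<p_t-\Delta_t$.

*Proof.* No segment is discarded at the start of $\mathsf{Thin}$. Follow each $p^a$ down the recursion of $\mathsf{Thin}(X^a)$, measuring its excess in the call that contains it. Stop at the first position $t$ where $t=k$ or $\sum_a\sigma_t(p^a)>\Delta_t$. At an earlier exact position all these excesses are zero, so every segment does reach position $t$.

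Replace $p^a$ by the minimizer $z^a$ kept by its call at position $t$. The two belong to the same class, so Lemma 1(1) gives claim 1.

At a position $i<t$, they also belong to the same group. Hence $\sigma_i(z^a)\le(1+\frac1{8D})\sigma_i(p^a)$, that is,
$$z^a_i-p^a_i\le\sigma_i(p^a)/(8D).$$
Since $\sum_a\sigma_i(p^a)\le\Delta_i$, summing gives claim 2 for $i<t$.

Finally, the cost in rule $t$ falls by exactly $\sum_a\sigma_t(p^a)\ge0$. This gives claim 2 for $i=t$, and claim 3. ∎

The thresholds $\Delta_i$ occur only in the analysis, so they may depend on the solution to be covered.

**Definition 3.** Let $\alpha_i=1+\varepsilon_i/4$. A realization $x$ *leads* $y$ at position $t\le k$ if

- $x_i\le\alpha_iy_i$ for all $i\in F\cup\{1,\dots,t\}$, and
- either $t=k$, or $(1+\varepsilon_t)\alpha_tx_t<y_t$.

**Lemma 3.** Under either schedule, every simple solution $y$ of $G_B$ is led by a member of $X$.

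*Proof.* Put $\Delta_i=2\varepsilon_iy_i$. Starting from $y$, we modify a current solution by applying Lemma 2 once per round.

Under Schedule A, the current solution after round $d$ is a member of some $X_d(s)$, followed by the part of $y$ after its first $d$ edges. The single segment replaced in the next round is this member, extended by the next edge of $y$ if there is one.

Under Schedule B, write $y$ as $2^D$ segments with at most one edge each. In round $d$, join consecutive segments in pairs and replace all $2^{D-d}$ joined segments.

In both cases, each segment replaced belongs to a set passed to $\mathsf{Thin}$ in that round. For $j\in F$, the current cost never exceeds
$$(1+1/M_j)^Dy_j\le \exp(\varepsilon_j/8)\,y_j\le\alpha_jy_j\le2U_j.$$
So Lemma 2 applies in every round, and the process ends with some $x\in X$.

Let $t$ be the least position produced by the $D$ applications. For $i\le t$, each round adds at most $\Delta_i/(8D)$ to rule $i$. Thus $x_i\le y_i+\Delta_i/8=\alpha_iy_i$.

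If $t<k$, one of the rounds lowers rule $t$ by more than $\Delta_t$. Therefore
$$x_t<y_t-\tfrac78\Delta_t=(1-\tfrac74\varepsilon_t)y_t\le(1-\varepsilon_t)(1-\tfrac14\varepsilon_t)y_t\le\frac{y_t}{(1+\varepsilon_t)\alpha_t}.$$
So $x$ leads $y$ at position $t$. ∎

**Lemma 4.** Every $x\in X$ is led by a member of $\mathsf{Finish}(X)$. Moreover, $|\mathsf{Finish}(X)|=O(\prod_{j\in F}K_j)$.

*Proof.* Follow $x$ down the recursion until it is left out at a position $t<k$ or reaches $t=k$. Let $z$ be the minimizer kept by that call, so that $z_t\le x_t$.

For $j\in F$, Lemma 1(1) gives $z_j\le\alpha_jx_j$. At a position $i<t$, the realizations $z$ and $x$ share a group, so $z_i-x_i\le\varepsilon_iv/4\le\varepsilon_ix_i/4$, where $v$ is the minimum in that call. If $t<k$, then $\varepsilon_t\le1/2$ gives
$$x_t>(1+\tfrac32\varepsilon_t)z_t\ge(1+\varepsilon_t)\alpha_tz_t.$$
Hence $z$ leads $x$.

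Members of $X$ have $x_j\le2U_j$ for $j\in F$. By Lemma 1(3), there are $O(\prod_{j\in F}K_j)$ classes. Each call forms at most seven groups, so at most $7^k$ realizations are kept per class. ∎

For a solution $y$, let $B(y)$ be the antichain of maximal elements of $\{i\in L:y_i>0\}$.

**Lemma 5.** Let $B=B(y)$, and let $z$ be a solution of $G_B$. If $z$ leads $x$ and $x$ leads $y$, then $z$ covers $y$.

*Proof.* Let $t$ be the smaller of the two positions, and put $J=F\cup\{1,\dots,t\}$. Then
$$z_i\le\alpha_i^2y_i\le(1+\varepsilon_i)y_i\qquad(i\in J).\tag{1}$$

Suppose $t<k$. In rule $t$, one of the two steps gains more than a factor $(1+\varepsilon_t)\alpha_t$, and the other loses at most a factor $\alpha_t$. Hence $z_t<y_t/(1+\varepsilon_t)\le b_ty_t$, so $t$ compensates every rule below it.

Now let $z_j>(1+\varepsilon_j)y_j$. We have $j\notin J$ by (1), and $j\notin Z_B$ because $z$ has cost zero on $Z_B$. Two cases remain.

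- If $j\in\{t+1,\dots,k\}$, then $t$ compensates $j$.
- Otherwise $j$ is below some $i\in B$. If $i\notin J$, then $t\succ i\succ j$, and again $t$ compensates $j$. If $i\in J$, then $\varepsilon_i>0$ and $y_i>0$ make the second inequality in (1) strict. As $i$ is lenient, it compensates $j$. ∎

These lemmas yield the strengthened form of [7, Theorem 1].

**Theorem 1.** Fix $N$. For every rulebook on $N$ additive rules with nonnegative integer costs, every rational $\boldsymbol\varepsilon\in[0,1/2]^N$ and every set $L$ of non-exact rules, RCover returns a cover of size $O(\Phi)$. In particular, each solution is $\boldsymbol\varepsilon$-rule-dominated by a returned solution. The running time is
$$O\big(m(n\lambda)^N\,\Phi\big)\ \text{ under Schedule A},\qquad O\big(n^3\lambda^{4N}\,\Phi^2\big)\ \text{ under Schedule B}.$$

*Proof.* Removing cycles from a solution raises no cost, and Definition 1 remains satisfied when the costs of $y$ increase. It therefore suffices to cover each simple solution $y$.

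Let $B=B(y)$. Every lenient rule that is positive on $y$ is in $B$ or below a member of $B$. Hence $y$ is a solution of $G_B$. If $Q_B=\emptyset$, the subproblem returns a solution of cost zero, which covers $y$. Otherwise, Lemmas 3–5 give a returned solution that covers $y$.

There are at most $2^N$ subproblems, and $\prod_{j\in F}K_j\le\Phi$ in each. The size bound follows from Lemma 4.

For the running time, let $f=|F|$, and let $g$ be the number of non-exact rules among $1,\dots,k-1$. Then $f+g\le N-1$. By Lemma 1(3), $\mathsf{Thin}$ uses $O(DK_j)$ cells for each $j\in F$. It forms $O(D\lambda)$ groups at a non-exact position and one at an exact position. Its output therefore has size at most
$$\Lambda=O(D^{f+g}\lambda^g\Phi).$$

The operators are implemented by sorting, at cost $O(\lambda)$ per realization, since $\Phi\le(U+1)^N$. Each round handles $O(m\Lambda)$ realizations under Schedule A and $O(n^3\Lambda^2)$ under Schedule B. The totals per subproblem are
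$$O(mn^{f+g+1}\lambda^{g+1}\Phi)\qquad\text{and}\qquad O(n^3\lambda^{2f+4g+2}\Phi^2),\tag{2}$$
which imply the stated bounds. ∎

### 5.2 A Matching Lower Bound

We first construct many vectors that are pairwise incomparable under the rulebook. The construction is a weighted form of Mirsky's partition of a poset into antichains [12], applied to binary digits.

Let $Q$ be a nonempty set of rules with integer lengths $\ell_j\ge1$. Define offsets recursively by
$$o_j=\max\big(\{0\}\cup\{o_i+\ell_i: i\in Q,\ i\succ j\}\big).$$
Put $I_j=\{o_j+1,\dots,o_j+\ell_j\}$ and $T=\max_j(o_j+\ell_j)$. Cut $\{1,\dots,T\}$ after the right end of each $I_j$, which gives at most $N$ *blocks*. Every positive offset is such a right end, so each $I_j$ is a union of blocks.

An *assignment* is a vector $(a_j)_{j\in Q}$ of integers with $0\le a_j<2^{\ell_j}$. Write the bits of $a_j$ on the positions $I_j$, most significant first. On each block inside $I_j$, these bits form a number, the *digit* of $a_j$ in that block. The *signature* of an assignment lists the sum of its digits in each block.

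**Lemma 6.** There are a chain $H\subseteq Q$ and a signature shared by at least $N^{-N}\prod_{j\in Q\setminus H}2^{\ell_j}$ assignments. If $a\ne a'$ have the same signature, then some $j\in Q$ satisfies $a_j>a'_j$, and $a_i=a'_i$ for all $i\in Q$ with $i\succ j$.

*Proof.* Tracing back the maxima that define $T$ gives a chain $H$ with $T=\sum_{j\in H}\ell_j$. A block of length $\beta$ has at most $N2^\beta$ possible digit sums, so there are at most $N^N2^T$ signatures. The first claim follows by the pigeonhole principle.

For the second claim, take the first block in which $a$ and $a'$ differ. Their digit sums agree there, so some rule $j$ has a larger digit in $a$ than in $a'$. Its earlier digits agree, and hence $a_j>a'_j$. If $i\succ j$, then $I_i$ lies entirely before $I_j$, so $a_i=a_i'$. ∎

**Theorem 2.** For every rulebook on $N$ rules, every $\boldsymbol\varepsilon\in[0,1/2]^N$, every set $L$ of non-exact rules and all integers $U_i\ge1$, there is an acyclic graph with the following properties.

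1. It has $O(\log^{N+1}(2U))$ states and edges, and every solution $y$ has $y_i\le U_i$ for all $i$.
2. It has at least $(10N)^{-N}\Phi$ solutions.
3. Every solution is rulebook-optimal, and none covers another.

In particular, every cover has size at least $(10N)^{-N}\Phi$.

*Proof.* Let $B$ attain the maximum in Definition 2, and put $Q=Q_B$. If $Q=\emptyset$, then $\Phi=1$ and a single edge of cost zero suffices.

*Costs.* For non-exact $j\in Q$, let $M_j\ge1$ be the largest power of two that is at most $1/(2\varepsilon_j)$. For exact $j$, let $M_j=\infty$. Put
$$\ell_j=\lfloor\log_2(\kappa_{M_j}(U_j)+1)\rfloor\ge1.$$
Since $M_j\ge1/(4\varepsilon_j)$, Lemma 1(3) gives
$$\kappa_{M_j}(U_j)+1\ge\max\{1,(K_j-1)/4\}\ge K_j/5.$$
Hence $2^{\ell_j}\ge K_j/10$, and the signature from Lemma 6 is shared by at least $(10N)^{-N}\Phi$ assignments. Give each such assignment $a$ the cost $\gamma_{M_j}(a_j)\le U_j$ in rule $j\in Q$, and cost zero outside $Q$.

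*No vector covers another.* Let $x$ and $y$ be the cost vectors of two distinct assignments with this signature. By Lemma 6 and Lemma 1(2), some $j\in Q$ has $x_j>(1+\varepsilon_j)y_j$, while $x_i=y_i$ for all $i\succ j$.

If such a rule $i$ lies outside $Q$, both its costs are zero. If it lies in $Q$, it is guarded, because no member of $Q$ is below a member of $B$. In neither case is $x_i<b_iy_i$. Thus $x$ does not cover $y$. The same rule $j$ shows that $x$ does not weakly rule-dominate $y$.

*The graph.* Write $a_j=e_jM_j+\mu_j$ with $0\le\mu_j<M_j$, taking $e_j=0$ and $\mu_j=a_j$ for exact rules. The number $e_j$ consists of the high bits of $a_j$ and is at most $1+\log_2U$. Once $e_j$ is fixed, $\gamma_{M_j}(a_j)$ is an affine function of the bits of $\mu_j$ with nonnegative integer coefficients.

From the start state, create one branch for each of the $O(\log^N(2U))$ vectors $(e_j)_{j\in Q}$. The first edge of a branch carries the constant terms of these affine functions. The branch then scans the positions $T,T-1,\dots,1$ and checks the prescribed digit sums by binary addition. A state records the position and a carry, which is less than $N$.

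An edge chooses the current bit of every rule whose interval contains the position, and carries the cost contributed by those bits. It is present when the bits agree with $(e_j)$ and produce the prescribed bit of the block sum. At the most significant position of a block, the outgoing carry must also equal the remaining high part of that sum, and the carry is then reset to zero. Edges for position 1 enter the goal.

The solutions correspond bijectively to the assignments with the chosen signature, and they have the stated costs. Each branch has size $O(T)=O(\log(2U))$. Subdividing parallel edges completes the construction. ∎

On these graphs, the time bound for Schedule A is $\Phi\cdot\log^{O(1)}(2U)$. It is thus within a factor polylogarithmic in $U$ of the time needed to write down any cover.

## 6 Comparison with Existing Algorithms

We now specialize the theorems to three settings. The comparison concerns worst-case guarantees, and we report no experiments. Throughout, all $U_i$ equal $U$, and $K=1+\varphi(1/\varepsilon,U)$.

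### Setting (S1): The Original Notion of Dominance

**Corollary 1.** Suppose the exact rules form a possibly empty chain, and all other rules are lenient with tolerance $\varepsilon\in(0,1/2]$. Then $\Phi=K^{w-1}$, and a cover of size $O(K^{w-1})$ can be computed in time $O(mn^w\lambda K^{w-1})$. If $w$ is fixed and $N$ is part of the input, these upper bounds hold with extra factors polynomial in $N$.

*Proof.* The set $Q_B$ consists of $B$ and a chain $C$ of exact rules, none of them below a member of $B$. For nonempty $Q_B$, choose $H$ as follows.

- If $C$ is empty, let $H$ consist of one member of $B$.
- If some member of $B$ is below the lowest rule of $C$, let $H$ be $C$ together with that member.
- Otherwise, $B$ and the lowest rule of $C$ form an antichain, and we take $H=C$.

In each case $F\subseteq B$, $f\le w-1$ and $g=0$. Hence $\Phi\le K^{w-1}$.

Conversely, let $A$ be an antichain of size $w$, and take $B=A\cap L$. Then $A\subseteq Q_B$, and a chain contains at most one member of $A$. Every $K_i$ is at least $K$, so $\Phi\ge K^{w-1}$.

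Running Schedule A with the chains above gives the time bound by (2). For the last claim, there are at most $(N+1)^w$ antichains. Since $g=0$, each pruning operator keeps at most $N$ realizations per class. ∎

RA\*pex admits no such time bound. Recall that it extracts nodes in lexicographic order, and that it merges a generated node only with a node in its open list at the same state. It prunes a node if an expanded node at that state dominates it, or if a solution already found approximately dominates it.

**Proposition 1.** For two incomparable rules with tolerances at most $1/2$, there are graphs with $3q+4$ states on which RA\*pex, with lexicographic order, expands at least $2^q$ nodes. This holds with the exact single-objective distances as its heuristic.

*Proof.* Start at $v_0$. For $i=1,\dots,q$, join $v_{i-1}$ to $u_i$ at cost $(2^{q-i},0)$ and to $u_i'$ at cost $(0,2^{q-i})$. Join both to $v_i$ at cost zero. Finally, connect $v_q$ to the goal by two routes of two edges. Their first edges cost $(2^{q+1},0)$ and $(0,2^{q+1})$, and their second edges cost zero. The heuristic vanishes everywhere.

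Consider the states $v_i,u_i,u_i'$. The paths to any one of them have distinct first costs and the same sum of costs, so none dominates another. Their costs are below $2^q$, so no solution approximately dominates them. It remains to show, by induction over the execution, that no merge occurs at these states.

Suppose a node of first cost $c$ is being expanded. All generated nodes of smaller first cost have then left the open list. A child at $v_i$ or $u'_i$ has first cost $c$, and all earlier nodes at its state have smaller first cost. For a child at $u_i$, all earlier nodes at that state have first cost at most $c-2^{q-i+1}+2^{q-i}<c$. In either case the open list contains no node to merge with. So all $2^q$ paths to $v_q$ are expanded. ∎

### Setting (S2): The Stricter Notion of Dominance

**Corollary 2.** If all rules are guarded and have the same tolerance $\varepsilon\in[0,1/2]$, then $\Phi=K^{N-h}$.

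*Proof.* The only choice is $B=\emptyset$, and $Q_B$ contains every rule. ∎

Thus a totally ordered rulebook has a cover whose size depends only on $N$. Schedule B finds one in time $O(n^3\lambda^{4N})$, however small $\varepsilon$ is. Unlike in Setting (S1), bounded width does not suffice when $N$ grows. The proof adapts a gap amplification for min–max paths due to Kasperski and Zieliński [13].

**Proposition 2.** Unless P = NP, no polynomial-time algorithm computes a cover when $N$ is part of the input, even for a chain of guarded rules of tolerance $1/2$.

*Proof.* Given a 3-CNF formula, build a graph $G_0$ with one stage per clause. A stage has one parallel edge for each literal of the clause. A *conflict* is a pair of edges with opposite literals. The formula is satisfiable exactly when some solution of $G_0$ contains no conflict.

Replace each edge of $G_0$ by a copy of $G_0$. For each triple $(c,c_1,c_2)$ of conflicts, create a rule. It has cost 1 on the two edges of $c_1$ in the copy for the first edge of $c$, and on the two edges of $c_2$ in the copy for the second. It has cost 0 elsewhere. Prepend an edge of cost 2 in every rule, subdivide parallel edges, and order the rules in any chain.

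If the formula is unsatisfiable, every solution contains an outer conflict and a conflict inside each copy it visits. Some rule therefore has cost 6.

If the formula is satisfiable, using a conflict-free path at both levels gives a solution $y$ with all costs at most 3. Compensation against $y$ would require a cost below 2, which is impossible. So a solution covering $y$ has all costs at most $4.5$. Inspecting a cover therefore decides satisfiability. ∎

### Setting (S3): Rules Without Tolerance

**Corollary 3.** Fix a rulebook, its set of exact rules and the set $L$. If the exact rules form a chain, a cover can be computed in time polynomial in the input length and the reciprocals of the positive tolerances. Otherwise, some instances have no cover of polynomial size, for any fixed positive tolerances in $(0,1/2]$ on the other rules.

*Proof.* In the first case, the exact rules of each $Q_B$ form a chain. Hence $\Phi$ is at most a product of $N$ factors of the form $1+\varepsilon_j^{-1}\ln(1+U)$ with $\varepsilon_j>0$, and Theorem 1 applies.

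In the second case, take $B=\emptyset$. Every chain omits an exact rule, so $\Phi\ge U+1$. Theorem 2 gives instances of encoding length $\log^{O(1)}(2U)$ whose covers have size $\Omega(U)$. ∎

Without priorities, this is the known fact that one objective can be exact and two cannot [3,5]. With priorities, a whole chain of rules can be exact.

## 7 Conclusions

For a fixed number of additive integer rules with tolerances at most $1/2$, we determined the worst-case size of a smallest cover up to a constant factor, and gave an algorithm that attains it. With a common positive tolerance, the exponent is $w-1$ under $\boldsymbol\varepsilon$-rule-dominance and $N-h$ under the stricter notion. The failure of one-sided transitivity therefore does not prevent fully polynomial search.

The optimality is in the worst case, and a particular instance may have a much smaller cover. As with RA\*pex, the returned solutions need not be rulebook-optimal. We leave open whether one schedule can be linear in $\Phi$ while keeping the exponent of $n$ independent of $N$.

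## References

1. A. Censi, K. Slutsky, T. Wongpiromsarn, D. Yershov, S. Pendleton, J. Fu, E. Frazzoli. Liability, ethics, and culture-aware behavior specification using rulebooks. ICRA, 2019.
2. C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS, 2000.
3. G. Tsaggouris, C. Zaroliagis. Multiobjective optimization: improved FPTAS for shortest paths and non-linear objectives with applications. Theory of Computing Systems 45, 2009.
4. T. Breugem, T. Dollevoet, W. van den Heuvel. Analysis of FPTASes for the multi-objective shortest path problem. Computers & Operations Research 78, 2017.
5. A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten. One-exact approximate Pareto sets. arXiv:1908.10561.
6. C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, D. Vanderpooten. Approximating multiobjective optimization problems: how exact can you be? Mathematical Methods of Operations Research 100, 2024.
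7. O. Muhammetkulyyev, O. Salzman, T. Wongpiromsarn. Approximate multi-objective search under rulebooks. arXiv:2608.04398, 2026.
8. H. Zhang, O. Salzman, T. K. S. Kumar, A. Felner, C. Hernández Ulloa, S. Koenig. A\*pex: efficient approximate multi-objective search on graphs. ICAPS, 2022.
9. A. Tversky. Intransitivity of preferences. Psychological Review 76, 1969.
10. A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. SIAM Journal on Computing 37, 2007.
11. U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. Journal of the ACM 49, 2002.
12. L. Mirsky. A dual of Dilworth's decomposition theorem. American Mathematical Monthly 78, 1971.
13. A. Kasperski, P. Zieliński. On the approximability of minmax (regret) network optimization problems. Information Processing Letters 109, 2009.
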